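\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,mdframed}
\usepackage[colorlinks,linkcolor=red!60!black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{mdresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{mainresult}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\BwK}{\textnormal{\textsc{BwK}}}
\newcommand{\OLVC}{\textnormal{\textsc{OLVC}}}
\newcommand{\OGLB}{\textnormal{\textsc{OGLB}}}
\newcommand{\Regret}{\textnormal{\textsc{Regret}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
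\newcommand{\load}{\mathbf{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{One Logarithm Suffices for Vector Costs\\ and Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial Bandits with Knapsacks (\BwK) with $n$ actions, $d$ resources and $T$ time steps, where a norm of the total cost vector must stay within a budget. When the optimal reward is not given in advance, Kesselheim and Singla [COLT'20] obtain the competitive ratio $O(\min\{p,\log d\}\cdot\log T)$ for $\ell_p$ norms, and Kesselheim, Molinaro, and Singla [SODA'23] obtain $O(\log^2 d\cdot\log T)$ for monotone symmetric norms. We improve these ratios to $O(\min\{p,\log d\}+\log T)$ and $O(\log d+\log T)$, which are optimal. Our guarantees hold with high probability against an adaptive adversary. Moreover, the required budget and the additive loss depend only polylogarithmically on $T$, whereas the earlier bounds need budgets of order $\sqrt T$.

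The main ingredient is an online pricing rule that loses only $O(\log d)$ for every monotone symmetric norm. The same rule improves the competitive ratios of online learning with vector costs and of online generalized load balancing under such norms from $O(\log^2 d)$ to the optimal $O(\log d)$. Without symmetry, these two ratios can be polynomial in $d$.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}
\clearpage

\section{Introduction}\label{sec:intro}

Classical online learning charges one number for each decision. In scheduling, pricing, and advertising, a decision instead uses several resources at once, and what matters is how the total usage is spread over them. Kesselheim and Singla~\cite{KS20} model this as follows. In each step $t\in[T]$ the algorithm picks a point $x^{(t)}$ of the simplex $\Delta_n$ over $n$ actions, without knowing the cost matrix $C^{(t)}\in[0,1]^{d\times n}$. Its \emph{load} after step $t$ is $\load^{(t)}:=\sum_{s\le t}C^{(s)}x^{(s)}$, and this vector is measured by a norm $\|\cdot\|$. They treat $\ell_p$ norms, and later work~\cite{KMS23} treats all monotone symmetric norms.\footnote{A norm is \emph{monotone} if $|x|\le|x'|$ implies $\|x\|\le\|x'\|$, and \emph{symmetric} if it is invariant under permuting coordinates. Inequalities, maxima, and absolute values of vectors are taken coordinate-wise. We write $\|\cdot\|_*$ for the dual norm, $\one$ for the all-ones vector, and $e_i$ for a unit vector. Throughout, $d,n\ge2$ and $T\ge3$.}

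In this work we determine the optimal competitive ratios for adversarial arrivals, both when the load is the objective and when it is a constraint. Our adversary may be \emph{adaptive}: it chooses the input of step $t$ knowing the past, but not the random choices of step $t$. With \emph{full feedback} the algorithm then observes this whole input. With \emph{bandit feedback} it plays a single action $x^{(t)}=e_{i_t}$ and observes only the outcome of that action. We fix a failure probability $\delta\in(0,1)$. The feedback model enters our bounds only through
\begin{equation}\label{eq:R}
R:=\begin{cases}4\ln n&\text{with full feedback,}\\ 60\,n\ln T\cdot\ln(nT^2/\delta)&\text{with bandit feedback.}\end{cases}
\end{equation}

\subsection{Online Load Balancing}

In \emph{online learning with vector costs} (\OLVC) we minimize $\|\load^{(T)}\|$, and the benchmark is the best fixed distribution,
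\[
\OPT_{\OLVC}:=\min_{x\in\Delta_n}\Big\|\sum_{t=1}^TC^{(t)}x\Big\|.
\]
In \emph{online generalized load balancing} (\OGLB) the matrix $C^{(t)}\in\reals_{\ge0}^{d\times n}$ is shown first, and the algorithm must pick one of its columns. Here the benchmark $\OPT_{\OGLB}$ is the smallest norm attained by any sequence of columns.

For $\ell_p$ norms both problems have competitive ratio $\Theta(\min\{p,\log d\})$~\cite{AAG95,Mol17,KS20}. For monotone symmetric norms, Kesselheim, Molinaro, and Singla~\cite{KMS23} give $O(\log^2d)$-competitive algorithms for both. A single logarithm is known for special classes, such as Orlicz norms~\cite{KMS24,KMPS26}. For general symmetric norms the bound has remained $O(\log^2 d)$, even in the recent work~\cite{KMPS26} on fractional load balancing. Our first result, proved in Theorems~\ref{thm:olvc} and~\ref{thm:oglb}, removes the second logarithm.

\begin{mainresult}\label{main:load}
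For every monotone symmetric norm, there is an algorithm for adversarial \OLVC{} that with probability at least $1-\delta$ has
\[\|\load^{(T)}\|\le O(\log d)\cdot\big(\OPT_{\OLVC}+\|\one\|\cdot R\big),\]
and there is a deterministic $O(\log d)$-competitive algorithm for \OGLB.
\end{mainresult}

The factor $\log d$ is necessary already for $\ell_\infty$~\cite{ANR95,KS20}. Some assumption on the norm is also necessary: in \S\ref{sec:lower} we give a monotone norm for which both ratios are at least $d^{0.29}$.

\subsection{Bandits with Knapsacks}

In \emph{Bandits with Knapsacks} (\BwK)~\cite{BKS18}, step $t$ also has an unknown row vector of rewards $r^{(t)}\in[0,1]^{1\times n}$. We maximize $\ALG_{\BwK}:=\sum_tr^{(t)}x^{(t)}$ subject to the hard constraint $\|\load^{(T)}\|\le B$. One known action, the \emph{null action}, always has reward and cost zero. The benchmark plays a fixed distribution for as long as it can afford to:
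\[
\OPT_{\BwK}:=\max\Big\{\sum_{t\le\tau}r^{(t)}x\ :\ x\in\Delta_n,\ \tau\le T,\ \Big\|\sum_{t\le\tau}C^{(t)}x\Big\|\le B\Big\}.
\]

Immorlica et al.~\cite{ISSS19} introduced the adversarial problem for $\ell_\infty$, with an upper bound of $O(d\log T)$ and a lower bound of $\Omega(\log T)$ on the competitive ratio. The upper bound was improved to $O(\min\{p,\log d\}\cdot\log T)$ for $\ell_p$ norms in~\cite{KS20}, and extended to $O(\log^2d\cdot\log T)$ for monotone symmetric norms in~\cite{KMS23}. Both papers first assume that $\OPT_{\BwK}$ is known and then pay a factor $\log T$ to guess it. Their guarantees also subtract a term proportional to the regret of a one-dimensional learner divided by $B$, which makes them vacuous unless $B=\Omega(\|\one\|\sqrt T)$.

The ratio $O(\log d\cdot\log T)$ is called tight in~\cite{KS20}, and indeed neither factor can be dropped. Our second result (Theorem~\ref{thm:bwk}) shows that the two losses add rather than multiply, and that much smaller budgets suffice.

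\begin{mainresult}\label{main:bwk}
For every monotone symmetric norm, there is an algorithm for adversarial \BwK{} that is not given $\OPT_{\BwK}$, never exceeds its budget, and with probability at least $1-\delta$ has
\[
\ALG_{\BwK}\ \ge\ \frac{\OPT_{\BwK}}{O(\log d+\log T)}-O(R),
\]
provided that $B$ is at least a sufficiently large constant times $(\log d+\log T)\cdot\|\one\|\cdot R$. For $\ell_p$ norms, $\log d$ can be replaced by $\min\{p,\log d\}$ in both places.
\end{mainresult}

For example, when $d$ and $T$ are polynomially related, the ratio drops to $O(\log T)$ from $O(\log^2T)$ for $\ell_\infty$ and from $O(\log^3T)$ for symmetric norms. In \S\ref{sec:lower} we show that the ratio is optimal for every $\ell_p$ norm, unless $B/\|\one\|$ or the additive loss is within a logarithmic factor of $T$. We also show that with bandit feedback the budget condition and the additive loss are optimal up to logarithmic factors.

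\subsection{Further Related Work}

Prices that grow exponentially with consumption go back to online routing and packing~\cite{AAP93,BN09}. There the input is seen before acting, and logarithms of different parameters are known to add. Sinha and Vaze~\cite{SV24} use exponential potentials for online convex optimization with adversarial constraints. Sarkar, Mukhopadhyay, and Sinha~\cite{SMS25} carry the potential method to long-term budgets and to \BwK. They obtain regret $O(\sqrt T)$ with consumption $O(B\log T)+\tilde O(\sqrt T)$ for one resource, and note that their method extends to several. Our Lemma~\ref{lem:key} follows the pattern of their analysis. For $\ell_\infty$, where a sum of exponentials serves as the potential, the additive form of the ratio is a short step from their argument. What we add is a potential for all symmetric norms and the removal of the $\sqrt T$ terms.

We take the reduction to a one-dimensional surrogate problem from~\cite{KS20}. Our condition on prices is related to gradient stability~\cite{KMS23}, and the running maximum of dual vectors that it involves also drives the analysis of~\cite{KMPS26}. The approximation of a symmetric norm by polynomially many ordered norms is due to Chakrabarty and Swamy~\cite{CS19}. Our one-dimensional learners are assembled from known techniques, which we credit in \S\ref{sec:learner}.

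For $\ell_\infty$ and $B=\Omega(T)$, a constant competitive ratio is possible~\cite{CCK22}. Other work avoids the lower bounds by restricting the adversary~\cite{FT23} or by changing the benchmark~\cite{BLMSX25,SCMGK25}. We do not consider stochastic arrivals. We also do not analyze running time; for a general symmetric norm our pricing rule solves at most $d^2$ convex programs per step.

\section{Our Approach via Prices and a 1-d Surrogate Problem}\label{sec:approach}

We post a price for each resource, so that every action has a scalar cost, and let a one-dimensional learner choose the actions. In~\cite{KS20,KMS23} the prices are the gradient of a smoothed norm at the current load. Our prices may depend on the whole history, and their scale grows with the amount paid so far. This growth replaces the guess of $\OPT_{\BwK}$.

\paragraph{Price Schemes.}
Call a vector $v\in\reals^d$ \emph{small} if $0\le v\le\one/(4\|\one\|)$.

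\begin{definition}\label{def:scheme}
A \emph{price scheme with overhead $D\ge 1$} for a monotone norm is a deterministic online procedure that receives small vectors $v^{(1)},v^{(2)},\dots$. After $t\ge0$ of them it outputs a \emph{potential} $W^{(t)}$ and \emph{prices} $g^{(t)}\in\reals^d_{\ge0}$. We require $W^{(0)}=1$ and, with $V^{(t)}:=\sum_{s\le t}v^{(s)}$,
\begin{itemize}
\item[(P1)] $\|V^{(t)}\|\le4\,(D+\ln W^{(t)})$,
\item[(P2)] $0\le W^{(t)}-W^{(t-1)}\le2\ip{g^{(t-1)}}{v^{(t)}}$ for $t\geq 1$, and
\item[(P3)] $\big\|\max_{0\le s\le t}g^{(s)}\big\|_*\le4W^{(t)}$.
\end{itemize}
\end{definition}

By (P1) and (P2), a large load forces exponentially large payments. By (P3), a benchmark with little load pays only a small fraction of the potential, no matter when its load arrives. The next theorem is our main technical result, and we prove it in \S\ref{sec:prices}.

\begin{theorem}\label{thm:prices}
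Every monotone symmetric norm on $\reals^d$ has a price scheme with overhead $1+3\ln d$. For $1\le p<\infty$, the $\ell_p$ norm also has one with overhead $p$.
\end{theorem}

From now on $D:=1+3\ln d$, or $D:=\min\{p,1+3\ln d\}$ if the norm is $\ell_p$.

\paragraph{A Learner with Multiplicative Slack.}
Since we lose a logarithmic factor anyway, our learner may lose constant factors on rewards and on costs. In return its additive error is far below $\sqrt T$.

\begin{lemma}\label{lem:learner}
In either feedback model there is a learner with the following guarantee. It is given $M>0$ and faces adaptively chosen rewards and costs $r^{(t)},c^{(t)}\in[0,M]^{1\times n}$. With probability at least $1-\delta/T$, for all $\tau\le T$ and all $x\in\Delta_n$,
\begin{equation}\label{eq:learner}
\sum_{t\le\tau}\big(r^{(t)}x+c^{(t)}x^{(t)}\big)\ \le\ 3\sum_{t\le\tau}\big(r^{(t)}x^{(t)}+c^{(t)}x\big)+M\cdot R.
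\end{equation}
\end{lemma}

The proof is in \S\ref{sec:learner}. We use nothing about the learner except Eq.~\eqref{eq:learner} and $R\ge1$. Suppose another algorithm has, with the same probability, regret at most $\Regret$ on all prefixes of a sequence of payoffs in $[0,1]$. Then it satisfies Eq.~\eqref{eq:learner} with $R=2\,\Regret$, so our theorems hold for that value of $R$ as well.

\paragraph{The Surrogate Problem.}
The \emph{surrogate algorithm} has two parameters, which must satisfy
\begin{equation}\label{eq:params}
0<\eta\le\frac1{128\,\|\one\|\,R}\qquad\text{and}\qquad\lambda\ge16R.
\end{equation}
It feeds the small vectors $v^{(t)}:=\eta\,C^{(t)}x^{(t)}$ to the price scheme. In step $t$, action $i$ has its true reward $r_i^{(t)}$ and the surrogate cost
\[
c_i^{(t)}:=\lambda\eta\,\ip{g^{(t-1)}}{C^{(t)}e_i}.
\]
For $m\ge0$, \emph{epoch} $m$ consists of the steps with $2^m\le W^{(t-1)}<2^{m+1}$. By (P2), epochs are intervals. In epoch $m$ the actions are chosen by a fresh copy of the learner with range $M_m:=2^m\lambda/(16R)$. This range is valid, because $M_m\ge1$ and (P3) gives $c_i^{(t)}\le4\lambda\eta\|\one\|W^{(t-1)}\le M_m$. In both feedback models we can compute the learner's feedback from our own.

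Call a run \emph{good} if every copy of the learner satisfies Eq.~\eqref{eq:learner} on all prefixes of its input. At most $T$ copies are started in $T$ steps, even if the surrogate algorithm is restarted. So a run is good with probability at least $1-\delta$. Both of our learning results follow from one inequality.

\begin{lemma}\label{lem:key}
Consider the first $\tau$ steps of the surrogate algorithm in a good run. Every $x\in\Delta_n$ with $\eta\,\|\sum_{t\le\tau}C^{(t)}x\|\le\frac1{96}$ satisfies
\[
3\sum_{t\le\tau}r^{(t)}x^{(t)}\ \ge\ \sum_{t\le\tau}r^{(t)}x+\frac\lambda4\big(W^{(\tau)}-2\big).
\]
\end{lemma}
\begin{proof}
Write $W:=W^{(\tau)}$. By (P2), the algorithm pays $\sum_{t\le\tau}c^{(t)}x^{(t)}\ge\lambda(W-1)/2$. Costs are non-negative, so by (P3) the distribution $x$ pays
\[
\sum_{t\le\tau}c^{(t)}x\ \le\ \lambda\eta\,\Big\langle\max_{s\le\tau}g^{(s)},\sum_{t\le\tau}C^{(t)}x\Big\rangle\ \le\ \frac{\lambda W}{24}.
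\]
Each epoch $m$ that has begun has $2^m\le W$, so the additive errors $M_mR$ total at most $\lambda W/8$. Summing Eq.~\eqref{eq:learner} over these epochs gives
\[
\sum_{t\le\tau}r^{(t)}x+\frac{\lambda(W-1)}2\ \le\ 3\sum_{t\le\tau}r^{(t)}x^{(t)}+\frac{\lambda W}8+\frac{\lambda W}8,
\]
which rearranges to the lemma.
\end{proof}

\section{Constructing Price Schemes}\label{sec:prices}

In this section we prove Theorem~\ref{thm:prices}. Both constructions exponentiate the increments of a convex function, and both obtain (P2) from the following fact.

\begin{fact}\label{fact:step}
Let $f$ be convex, differentiable, and non-decreasing, and let $v$ be small. Suppose $\|\nabla f(z)\|_*\le1$ and $\nabla f(z+v)\le e^{1/4}\nabla f(z)$. Then $\gamma:=f(z+v)-f(z)$ satisfies $0\le e^\gamma-1\le2\ip{\nabla f(z)}v$.
\end{fact}
\begin{proof}
By convexity and $\|v\|\le\frac14$, we have $0\le\gamma\le e^{1/4}\ip{\nabla f(z)}v\le\frac13$. Hence $e^\gamma-1\le\gamma e^\gamma\le e^{7/12}\ip{\nabla f(z)}v$, and $e^{7/12}<2$.
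\end{proof}

\subsection{\texorpdfstring{$\ell_p$}{lp} Norms}

We start from the smoothed norm $\Psi(V):=\|V+\kappa\one\|_p$ of~\cite{Mol17}, with $\kappa:=p/\|\one\|_p$. Then $\Psi(0)=p$, and the gradient $(\nabla\Psi(V))_j=\big((V_j+\kappa)/\Psi(V)\big)^{p-1}$ has dual norm $1$.

\begin{proof}[Proof of Theorem~\ref{thm:prices} for $\ell_p$ norms]
Write $\Psi^{(t)}:=\Psi(V^{(t)})$, and set $W^{(t)}:=\exp(\Psi^{(t)}-p)$ and $g^{(t)}:=W^{(t)}\nabla\Psi(V^{(t)})$. Property (P1) holds since $\|V^{(t)}\|_p\le\Psi^{(t)}=p+\ln W^{(t)}$. A small vector has $v_j\le\kappa/(4p)$, so adding it multiplies each coordinate of $\nabla\Psi$ by at most $(1+\frac1{4p})^{p-1}\le e^{1/4}$. Thus Fact~\ref{fact:step} gives (P2). Finally,
\[
g_j^{(t)}=(V_j^{(t)}+\kappa)^{p-1}\cdot e^{\Psi^{(t)}-p}\,(\Psi^{(t)})^{1-p}
\]
is non-decreasing in $t$, because $e^ss^{1-p}$ increases for $s\ge p$. So the maximum in (P3) is $g^{(t)}$, which has dual norm $W^{(t)}$.
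\end{proof}

\subsection{Symmetric Norms}\label{sec:symmetric}

Fix a monotone symmetric norm. A \emph{profile} is a vector $y$ with $y_1\ge\dots\ge y_d\ge0$ and $\|y\|_*=1$. Let $x^\downarrow$ denote $x$ sorted in non-increasing order. For $x\ge0$, duality and the rearrangement inequality show that $\|x\|$ is the maximum of the \emph{ordered norms} $\ip y{x^\downarrow}$ over all profiles $y$. As in~\cite{CS19}, a few profiles are enough.

\begin{claim}\label{claim:net}
There is a set $\mathcal Y$ of at most $d^2$ profiles such that $\|x\|\le4\max_{y\in\mathcal Y}\ip y{x^\downarrow}$ for all $x\ge0$.
\end{claim}
\begin{proof}
For a profile $y$ let $Y_k:=y_1+\dots+y_k$, and call $(\lfloor\log_2Y_{2^i}\rfloor)_{0\le i\le\log_2d}$ its \emph{signature}. From $\|y\|_*=1$ we get $\|e_1\|/d\le y_1\le\|e_1\|$, so the first entry takes at most $1+\lceil\log_2d\rceil\le d$ values. Since $Y_k\le Y_{2k}\le2Y_k$, each later entry exceeds the previous one by $0$ or $1$. Thus there are at most $d^2$ signatures. Let $\mathcal Y$ contain one profile for each.

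If $y$ and $y'$ share a signature and $2^i\le k<2^{i+1}$, then $Y_k\le2Y_{2^i}\le4Y'_{2^i}\le4Y'_k$. Summation by parts now gives $\ip y{x^\downarrow}\le4\ip{y'}{x^\downarrow}$.
\end{proof}

The heart of the construction is a scheme for a single profile.

\begin{lemma}\label{lem:profile}
For every profile $y$ there is a deterministic online procedure that maintains numbers $0=\Gamma_y^{(0)}\le\Gamma_y^{(1)}\le\cdots$ and prices $g_y^{(t)}\ge0$ such that
\begin{equation}\label{eq:profile}
\ip y{(V^{(t)})^\downarrow}\ \le\ 1+\ln d+\Gamma_y^{(t)},
\end{equation}
and such that the potential $\exp(\Gamma_y^{(t)})$ and the prices $g_y^{(t)}$ satisfy \textup{(P2)} and \textup{(P3)}. Eq.~\eqref{eq:profile} holds for arbitrary non-negative inputs, small or not.
\end{lemma}

Because the potentials are exponential, combining the profiles costs only an additive $\ln|\mathcal Y|$.

\begin{proof}[Proof of Theorem~\ref{thm:prices} for symmetric norms]
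Run the procedure for every $y\in\mathcal Y$, and output
\[
W^{(t)}:=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\exp(\Gamma_y^{(t)})\qquad\text{and}\qquad g^{(t)}:=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}g_y^{(t)}.
\]
Property (P2) is preserved by averaging. So is (P3), since a maximum of averages is at most the average of the maxima. For (P1), combine Claim~\ref{claim:net} and Eq.~\eqref{eq:profile} with $\Gamma_y^{(t)}\le2\ln d+\ln W^{(t)}$.
\end{proof}

It remains to prove Lemma~\ref{lem:profile}. We fix $y$ and drop it from the notation.

\paragraph{A Separable Potential.}
Let $\mu_k:=y_k-y_{k+1}\ge0$, where $y_{d+1}:=0$. For $u\ge0$ define
\[
\chi(u):=\sum_{k=1}^d\mu_k\min\{1,ku\}.
\]
This will be the price of a resource whose own potential is $u$. The function $\chi$ is concave and non-decreasing with $\chi(0)=0$, and hence subadditive. Since $\sum_kk\mu_k=\ip y\one\le\|\one\|$, we have $0<\chi(u)\le\min\{y_1,\|\one\|u\}$ for $u>0$. Therefore
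\[
\theta(u):=\int_{1/d}^u\frac{\mathrm dw}{\chi(w)}
\]
is an increasing bijection from $(0,\infty)$ to $\reals$. Its inverse $\phi$ satisfies $\phi(0)=1/d$ and $\phi'=\chi\circ\phi$, so $\phi$ is positive, increasing, convex, and continuously differentiable. For $z\in\reals^d$ let
\[
F(z):=\sum_{j=1}^d\phi(z_j),\qquad\text{so that}\qquad F(0)=1.
\]
For intuition, the $\ell_\infty$ norm with $y=e_1$ gives $\phi(s)=e^s/d$ for $s\le\ln d$, and the $\ell_1$ norm with $y=\one$ gives $\phi(s)=1/d+s$ for $s\ge0$.

\begin{claim}[Additive Approximation]\label{claim:approx}
For every $z\in\reals^d$ and every permutation $\tilde y$ of $y$, we have $\ip{\tilde y}z\le F(z)+\ln d$.
\end{claim}
\begin{proof}
As $F$ is symmetric, we may take $\tilde y=y$. At the point $\theta(1/j)$ the slope of $\phi$ is $\chi(1/j)\ge\sum_{k\ge j}\mu_k=y_j$. It follows that $y_j\,(z_j-\theta(1/j))\le\phi(z_j)$, by convexity if $z_j\ge\theta(1/j)$ and by $\phi>0$ otherwise. Next, for $w\in[1/d,1]$,
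\[
\sum_{j\le1/w}y_j=\sum_k\mu_k\min\{k,\lfloor1/w\rfloor\}\le\frac{\chi(w)}w.
\]
Together these give
\[
\ip yz-F(z)\ \le\ \sum_jy_j\,\theta(1/j)\ =\ \int_{1/d}^1\frac{\sum_{j\le1/w}y_j}{\chi(w)}\,\mathrm dw\ \le\ \int_{1/d}^1\frac{\mathrm dw}w\ =\ \ln d.\qedhere
\]
\end{proof}

\begin{claim}[Gradient Growth]\label{claim:growth}
The function $F$ has the following properties.
\begin{itemize}
\item[\textup{(a)}] $\|\nabla F(0)\|_*\le1$.
\item[\textup{(b)}] If $z\le z'$ and $F(z')\le F(z)+1$, then $\|\nabla F(z')\|_*\le\|\nabla F(z)\|_*+1$.
\item[\textup{(c)}] If $v$ is small, then $\nabla F(z+v)\le e^{1/4}\nabla F(z)$.
\end{itemize}
\end{claim}
\begin{proof}
Let $u\in\reals^d_{\ge0}$ have $\sum_ju_j\le1$. For each $k$, the weights $\min\{1,ku_j\}$ lie in $[0,1]$ and sum to at most $k$. So for every $x\ge0$,
\[
\sum_j\chi(u_j)x_j=\sum_k\mu_k\sum_j\min\{1,ku_j\}\,x_j\le\sum_k\mu_k\,(x_1^\downarrow+\dots+x_k^\downarrow)=\ip y{x^\downarrow}\le\|x\|.
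\]
That is, the vector $(\chi(u_j))_j$ has dual norm at most $1$. Taking $u_j=1/d$ proves (a). For (b), take $u_j=\phi(z_j')-\phi(z_j)$, and note that subadditivity gives $\phi'(z'_j)\le\phi'(z_j)+\chi(u_j)$.

For (c), the bound $\phi'\le\|\one\|\phi$ gives $\phi(z_j+v_j)\le e^{1/4}\phi(z_j)$. Concavity of $\chi$ and $\chi(0)=0$ give $\chi(e^{1/4}w)\le e^{1/4}\chi(w)$ for all $w\ge0$, and the claim follows.
\end{proof}

\paragraph{Writing Off Load.}
We cannot use $\nabla F(V^{(t)})$ directly, because its dual norm can keep growing with $F$. So we evaluate $F$ at a \emph{virtual load} $z^{(t)}\in\reals^d$, starting from $z^{(0)}=0$. When $v^{(t)}\ge 0$ arrives, we add it and record the increase of $F$. We then write off a vector $\pi^{(t)}$, at a charge equal to its norm:
\begin{align*}
\Gamma^{(t)}&:=\Gamma^{(t-1)}+F(z^{(t-1)}+v^{(t)})-F(z^{(t-1)}),\\
\pi^{(t)}&\in\operatorname*{arg\,min}_{\pi\ge0}\ \big\{F(z^{(t-1)}+v^{(t)}-\pi)+\|\pi\|\big\},\\
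z^{(t)}&:=z^{(t-1)}+v^{(t)}-\pi^{(t)}.
\end{align*}
The minimum exists because the objective is continuous and at least $\|\pi\|$. (This step is the projection of mirror descent, written in dual coordinates.) The prices are
\[
g^{(t)}:=\exp(\Gamma^{(t)})\cdot\nabla F(z^{(t)}).
\]

Call a finite non-empty set $I$ of times a \emph{window} if $\Gamma^{(s)}$ varies by at most $1$ over $s\in I$, and let $z_I:=\max_{s\in I}z^{(s)}$. The next claim says that one price vector of constant norm dominates all gradients in a window. It holds for arbitrary non-negative inputs.

\begin{claim}\label{claim:window}
We have $\|\nabla F(z^{(t)})\|_*\le1$ for every $t$, and $\|\nabla F(z_I)\|_*\le2$ for every window $I$.
\end{claim}
\begin{proof}
For $t=0$ the first bound is Claim~\ref{claim:growth}(a). For $t\ge1$, take $x\ge0$ and compare $\pi^{(t)}$ with $\pi^{(t)}+\epsilon x$. Optimality and the triangle inequality give $F(z^{(t)})-F(z^{(t)}-\epsilon x)\le\epsilon\|x\|$. Letting $\epsilon\downarrow0$ yields $\ip{\nabla F(z^{(t)})}x\le\|x\|$, as required.

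Now let $s_0:=\min I$ and $s_1:=\max I$. Write-offs never increase a coordinate, so for each $j$,
\[
\phi\big((z_I)_j\big)-\phi\big(z_j^{(s_0)}\big)\ \le\ \sum_{s_0<s\le s_1}\Big(\phi\big(z_j^{(s-1)}+v_j^{(s)}\big)-\phi\big(z_j^{(s-1)}\big)\Big).
\]
Summing over $j$ gives $F(z_I)-F(z^{(s_0)})\le\Gamma^{(s_1)}-\Gamma^{(s_0)}\le1$. The second bound follows from Claim~\ref{claim:growth}(b), applied to $z^{(s_0)}\le z_I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Comparing $\pi^{(s)}$ with $0$ gives $F(z^{(s)})+\|\pi^{(s)}\|\le F(z^{(s-1)})+\Gamma^{(s)}-\Gamma^{(s-1)}$. This telescopes to
\[
F(z^{(t)})+\sum_{s\le t}\|\pi^{(s)}\|\ \le\ 1+\Gamma^{(t)}.
\]
Let $\tilde y$ be a permutation of $y$ with $\ip{\tilde y}{V^{(t)}}=\ip y{(V^{(t)})^\downarrow}$. We have $V^{(t)}=z^{(t)}+\sum_{s\le t}\pi^{(s)}$ and $\|\tilde y\|_*=1$. So Claim~\ref{claim:approx} gives
\[
\ip{\tilde y}{V^{(t)}}\ \le\ F(z^{(t)})+\ln d+\sum_{s\le t}\|\pi^{(s)}\|\ \le\ 1+\ln d+\Gamma^{(t)},
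\]
which is Eq.~\eqref{eq:profile}.

For (P2), apply Fact~\ref{fact:step} to $F$ at $z^{(t-1)}$ and multiply by $\exp(\Gamma^{(t-1)})$. The hypotheses hold by Claims~\ref{claim:growth}(c) and~\ref{claim:window}.

For (P3), partition $\{0,\dots,t\}$ into the windows
\begin{equation}\label{eq:windows}
I_m:=\{s\le t\ :\ m\le\Gamma^{(t)}-\Gamma^{(s)}<m+1\},\qquad m=0,1,\dots,
\end{equation}
omitting the empty ones. Since $\phi'$ is non-decreasing, $\max_{s\le t}g^{(s)}\le\sum_m\exp(\Gamma^{(t)}-m)\,\nabla F(z_{I_m})$. By Claim~\ref{claim:window} and $\sum_{m\ge0}e^{-m}<2$, the right-hand side has dual norm at most $4\exp(\Gamma^{(t)})$.
\end{proof}

\section{Load Balancing}\label{sec:load}

For both load balancing problems we show that the potential stays at most $2$ whenever $1/\eta$ is a large enough multiple of the optimum. A suitable $\eta$ is then found by doubling, so the optimum need not be known.

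\subsection{Costs Revealed After Acting}

\begin{theorem}\label{thm:olvc}
For adversarial \OLVC{} with a monotone symmetric norm, there is an algorithm that with probability at least $1-\delta$ has
\[\|\load^{(T)}\|\le1536\,(D+1)\cdot\max\{\OPT_{\OLVC},\ \|\one\|R\}.\]
\end{theorem}
\begin{proof}
We work in phases $k=0,1,\dots$. Phase $k$ runs a fresh surrogate algorithm with all rewards zero, $\lambda=16R$, and $1/\eta_k=2^k\cdot128\|\one\|R$. It ends after the first step in which its potential exceeds $2$. By (P2) and (P3), one step multiplies the potential by at most $1+8\eta_k\|\one\|\le\frac{17}{16}$. So the potential stays below $e$, and by (P1) the load of phase $k$ has norm at most $4(D+1)/\eta_k$.

Suppose the run is good. On any interval of time, the load of the optimal distribution has norm at most $\OPT_{\OLVC}$. By Lemma~\ref{lem:key}, the potential of a phase with $1/\eta_k\ge96\,\OPT_{\OLVC}$ therefore never exceeds $2$. Hence the last phase $K$ has $1/\eta_K\le192\max\{\OPT_{\OLVC},\|\one\|R\}$. The triangle inequality gives $\|\load^{(T)}\|\le8(D+1)/\eta_K$, which proves the theorem.
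\end{proof}

\subsection{Costs Revealed Before Acting}

In \OGLB{} no learning is needed, but a single job can be as large as the optimum, so (P2) is not available. We use the scheme of \S\ref{sec:symmetric}, for which (P1) holds for all non-negative inputs. The \emph{greedy algorithm at scale $\eta$} picks the column $i$ for which feeding $\eta\,C^{(t)}e_i$ to the scheme gives the smallest $W^{(t)}$.

\begin{theorem}\label{thm:oglb}
For \OGLB{} with a monotone symmetric norm, there is a deterministic algorithm with $\|\load^{(T)}\|\le384\,(2+3\ln d)\cdot\OPT_{\OGLB}$.
\end{theorem}

The following lemma takes the place of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:greedy}
If $\eta\cdot\OPT_{\OGLB}\le\frac1{24}$, then the greedy algorithm at scale $\eta$ has $W^{(t)}\le2$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oglb}]
A job with a zero column is assigned to that column and ignored. Initially let $1/\eta$ be the smallest norm of a column of the first remaining job, which is at most $\OPT_{\OGLB}$. Run the greedy algorithm. Whenever its choice would make the potential exceed $2$, we halve $\eta$, start a fresh scheme, and try the same job again. The optimum of a subsequence of jobs is at most $\OPT_{\OGLB}$, so by Lemma~\ref{lem:greedy} we always have $1/\eta\le48\,\OPT_{\OGLB}$. By (P1), the load assigned at scale $\eta$ has norm at most $4(2+3\ln d)/\eta$. Summing this geometric series finishes the proof.
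\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $u^{(s)}$ be $\eta$ times the column that the optimum picks for job $s$. Then $u:=\sum_{s\le t}u^{(s)}$ has $\|u\|\le\frac1{24}$. Fix a profile $y\in\mathcal Y$ and a window $I$ for it. We first show that
\begin{equation}\label{eq:shift}
\|\nabla F(z_I+u)\|_*\le3.
\end{equation}
By Claims~\ref{claim:growth}(b) and~\ref{claim:window}, it suffices to show $F(z_I+u)\le F(z_I)+1$. If this fails, then $F(z_I+\beta u)=F(z_I)+1$ for some $\beta\in(0,1)$. Convexity and the same two claims then give $1\le\ip{\nabla F(z_I+\beta u)}{\beta u}\le3\|u\|$, a contradiction.

Let $\gamma_s:=F(z^{(s-1)}+u^{(s)})-F(z^{(s-1)})$ be the increase of $\Gamma$ that the optimum's column would cause in step $s$. If $s-1\in I$, then $\gamma_s\le\ip{\nabla F(z_I+u)}{u^{(s)}}$, since $\phi'$ is non-decreasing. By Eq.~\eqref{eq:shift}, these $\gamma_s$ sum to at most $\frac18$. In particular $e^{\gamma_s}-1\le2\gamma_s$. Using the windows from Eq.~\eqref{eq:windows},
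\[
\sum_{s=1}^t\exp(\Gamma^{(s-1)})\,(e^{\gamma_s}-1)\ \le\ \sum_{m\ge0}\frac{\exp(\Gamma^{(t)}-m)}4\ \le\ \frac{\exp(\Gamma^{(t)})}2.
\]
Now average over $y\in\mathcal Y$. By the greedy choice, the average of the $s$-th term on the left is at least $W^{(s)}-W^{(s-1)}$. Hence $W^{(t)}-1\le W^{(t)}/2$.
\end{proof}

\section{Bandits with Knapsacks}\label{sec:bwk}

In~\cite{KS20} the Lagrange multiplier is set to $\OPT_{\BwK}/(2B)$, which is why $\OPT_{\BwK}$ has to be guessed. We start with low prices and let the scheme raise them. The potential never has to grow beyond $O(T)$, and by (P1) this growth costs only an additive $O(\log T)$. We state the result with a parameter $A$ for the additive loss. Main Result~\ref{main:bwk} is the case $A=3R$, and it is trivial if $3R>T$.

\begin{theorem}\label{thm:bwk}
Consider adversarial \BwK{} with a monotone symmetric norm. Let $3R\le A\le T$ and $L:=D+\ln(4T/A)$. If $B\ge1024\,L\,\|\one\|R$, then there is an algorithm that is not given $\OPT_{\BwK}$, always has $\|\load^{(T)}\|\le B$, and with probability at least $1-\delta$ has
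\[
\ALG_{\BwK}\ \ge\ \frac{\OPT_{\BwK}}{2304\,L}-A.
\]
\end{theorem}
\begin{proof}
We run the surrogate algorithm with
\[
\eta:=\frac{8L}B\qquad\text{and}\qquad\lambda:=6A,
\]
which satisfy Eq.~\eqref{eq:params}. If ever $\|\load^{(t)}\|>B/2$, we stop and play the null action from then on. One step adds at most $\|\one\|\le B/2$ to the norm, so the budget is always respected. Now suppose the run is good. We apply Lemma~\ref{lem:key} twice.

\paragraph{Step 1: The algorithm never stops.}
Let $\tau$ be any step that the surrogate algorithm executes. Taking $x$ to be the null action gives $3T\ge\frac{3A}2(W^{(\tau)}-2)$. Thus $W^{(\tau)}\le2+2T/A\le4T/A$. By (P1), $\|\load^{(\tau)}\|\le4L/\eta=B/2$, so the stopping rule is not triggered.

\paragraph{Step 2: Comparison with the benchmark.}
By Step 1, Lemma~\ref{lem:key} is available for every $\tau\le T$. Since $1/(96\eta)=B/(768L)$ and rewards are non-negative, it shows that
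\begin{equation}\label{eq:augmented}
\ALG_{\BwK}\ \ge\ \frac13\sum_{t\le\tau}r^{(t)}x-A\qquad\text{whenever}\qquad\Big\|\sum_{t\le\tau}C^{(t)}x\Big\|\le\frac B{768L}.
\end{equation}
Let $(x^*,\tau^*)$ attain $\OPT_{\BwK}$. Take $\tau=\tau^*$, and let $x$ put weight $\frac1{768L}$ on $x^*$ and the rest on the null action. Then Eq.~\eqref{eq:augmented} is the claimed bound.
\end{proof}

The model of~\cite{KS20} also permits fractional plays under bandit feedback, revealing $r^{(t)}x^{(t)}$ and $C^{(t)}x^{(t)}$. With fractional plays the factor $L$ can be dropped from the budget condition. Simulate the algorithm with budget $768LB$, and give each of its plays weight $\frac1{768L}$, with the rest on the null action. This needs only $B\ge\frac43\|\one\|R$, and Eq.~\eqref{eq:augmented} with $x=x^*$ gives a reward of at least $(\OPT_{\BwK}-3A)/(2304L)$.

\appendix

\section{Lower Bounds}\label{sec:lower}

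All lower bounds in this section hold for randomized algorithms against an oblivious adversary.

\subsection{Load Balancing}

We show that Main Result~\ref{main:load} does not extend to all monotone norms. The instance applies the halving argument of~\cite{ANR95} recursively.

\begin{proposition}
For $d=4^k$ there is a monotone norm on $\reals^d$ for which every algorithm for \OGLB{} has competitive ratio at least $(3/2)^k\ge d^{0.29}$. The same holds for \OLVC{} with full feedback and additive loss $o(T)$.
\end{proposition}
\begin{proof}
Let $N_0(x):=|x|$. Split a vector of dimension $4^{k+1}$ into four equal blocks, and define
\[
N_{k+1}(x^{00},x^{01},x^{10},x^{11}):=\max_{\sigma\in\{0,1\}}\big(N_k(x^{\sigma0})+N_k(x^{\sigma1})\big).
\]
A job is a non-empty set of coordinates, over which one unit of load must be distributed. We construct a random sequence of $2^k$ jobs that always has an integral assignment of norm at most $1$, but on which every fractional online algorithm has expected norm at least $(3/2)^k$. For $k=0$ there is a single job.

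For level $k+1$, first draw a level-$k$ sequence, and let each job use its coordinates in both block $00$ and block $10$. Then draw a fair bit $\sigma$, and present an independent level-$k$ sequence in block $\sigma1$. Offline, we put the first sequence in block $(1-\sigma)0$, which gives norm at most $1$. Online, $x^{00}+x^{10}$ is the load of an online algorithm for level $k$, so $\E[N_k(x^{00})+N_k(x^{10})]\ge(3/2)^k$. Since $\sigma$ is independent of these blocks, $\E[N_k(x^{\sigma0})]\ge\frac12(3/2)^k$. Also $\E[N_k(x^{\sigma1})]\ge(3/2)^k$, and adding the two bounds completes the induction.

For \OLVC, repeat the $s$-th job $S_s$ for $T/2^k$ steps. The actions are the maps $f:[2^k]\to[d]$. During job $s$, action $f$ costs $e_{f(s)}$ if $f(s)\in S_s$, and $e_{\min S_s}$ otherwise. Some action has total load of norm at most $T/2^k$. Averaging an algorithm's cost vectors over each job gives a fractional online assignment, so its expected norm is at least $(3/2)^k\cdot T/2^k$. Now let $T\to\infty$ along multiples of $2^k$.
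\end{proof}

\subsection{Bandits with Knapsacks}

Call an algorithm \emph{$(\alpha,A)$-competitive} if it never exceeds its budget and $\E[\ALG_{\BwK}]\ge\OPT_{\BwK}/\alpha-A$ on every instance. Let $b:=B/\|\one\|$. We adapt the lower bounds of~\cite{ISSS19} and~\cite{KS20} so that both apply to the same values of $B$ and $A$.

\begin{proposition}
Consider the $\ell_p$ norm for $1\le p\le\infty$, and let $L=D+\ln(4T/A)$. Suppose $A\le T$, both $A$ and $b$ lie in $[1,T/(4L)]$, and $n>\max\{d,\log_2T\}$. Then every $(\alpha,A)$-competitive algorithm has $\alpha=\Omega(L)$, even with full feedback.
\end{proposition}
\begin{proof}
We bound $\alpha$ by each of the two terms of $L$. All rewards and costs that we do not specify are zero.

First let $k:=\lfloor\log_2(T/A)\rfloor-1$, so that $1\le k\le2L$. For $i\in[k]$, let $\rho_i:=2^{i-1}A$, and let phase $i$ have $\ell_i:=\lceil\max\{b,\rho_i\}\rceil$ steps. The total length is at most $kb+2^kA\le T$. In each step of phase $i$, action $i$ has reward $\rho_i/\ell_i$ and cost $(b/\ell_i)\one$. Instance $m$ consists of the first $m$ phases, and its optimum is at least $\rho_m$. Let $f_i$ be the expected fraction of the budget that the algorithm spends in phase $i$. This is the same in all instances $m\ge i$, and $\sum_if_i\le1$. We have $\sum_{i\le m}f_i\rho_i\ge\rho_m/\alpha-A$ for each $m$. Dividing by $\rho_m$ and summing over $m$ gives $2\ge k/\alpha-2$. So $\alpha\ge k/4=\Omega(\ln(4T/A))$.

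Next let $k:=\lfloor\min\{p,\log_2d\}\rfloor$, so that $1\le k\le L$. There are $k$ phases, each of length $\ell:=\lfloor T/k\rfloor\ge\max\{A,b\}$. Index $2^k$ actions, and $2^k$ disjoint groups of $\lfloor d/2^k\rfloor$ coordinates, by the strings in $\{0,1\}^k$. Draw $\sigma\in\{0,1\}^k$ uniformly. In each step of phase $i$, action $a$ has reward $1$ and cost $b/\ell$ on every coordinate whose group has prefix $\sigma_1\cdots\sigma_{i-1}a_i$. The complement of $\sigma$ loads each coordinate in at most one phase, so $\OPT_{\BwK}\ge k\ell$.

The algorithm's plays in phase $i$ are independent of $\sigma_i$. Hence the common load of the coordinates in group $\sigma$ has expectation $\frac b{2\ell}\E[\ALG_{\BwK}]$. This group has at least $d/2^{k+1}$ coordinates, so the budget caps this load at $2^{(k+1)/p}b\le4b$. Thus $k\ell/\alpha-A\le8\ell$, and $\alpha\ge k/9=\Omega(D)$.
\end{proof}

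\paragraph{The Dependence on $n$.}
Consider bandit feedback with $m:=n-1$ non-null actions, where $2\le 2\alpha\le m\le T$. Let one of these actions, chosen uniformly, be \emph{special}.

Suppose first that the special action always has reward $1$ and no cost, while the others have reward $0$ and cost $\one$. An algorithm can try at most $b+1$ of them, so its expected reward is at most $T(b+1)/m$. If $A\le T/(2\alpha)$, this forces $b+1\ge m/(2\alpha)$.

Suppose instead that there are no costs, and that the only rewards are unit rewards for the special action in the first $k:=\lfloor m/(2\alpha)\rfloor$ steps. The algorithm finds it in time with probability at most $k/m$. Hence $A\ge k/\alpha-k^2/m=\Omega(n/\alpha^2)$.

So for a logarithmic ratio, both $B/\|\one\|$ and $A$ must be nearly linear in $n$.

\section{The One-Dimensional Learner}\label{sec:learner}

Here we prove Lemma~\ref{lem:learner}. Let $a^{(t)}:=(r^{(t)}-c^{(t)})/M\in[-1,1]^{1\times n}$. Since $|a^{(t)}|\le(r^{(t)}+c^{(t)})/M$, Eq.~\eqref{eq:learner} follows on multiplying the next inequality by $2M$:
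\begin{equation}\label{eq:signed}
\sum_{t\le\tau}\big(a^{(t)}-\tfrac12|a^{(t)}|\big)x\ \le\ \sum_{t\le\tau}\big(a^{(t)}+\tfrac12|a^{(t)}|\big)x^{(t)}+\frac R2.
\end{equation}
We will use that $s-s^2\le\ln(1+s)\le s$ for $|s|\le\frac12$.

\paragraph{Full Feedback.}
We use the Prod algorithm~\cite{CMS07}, which plays $x_i^{(t)}$ proportional to the weight $\prod_{s<t}(1+a_i^{(s)}/2)$. After step $\tau$ the total weight is $n\prod_{t\le\tau}(1+a^{(t)}x^{(t)}/2)$, and this is at least the weight of any action $i$. Taking logarithms gives
\[\sum_{t\le\tau}\big(a_i^{(t)}-\tfrac12(a_i^{(t)})^2\big)\le\sum_{t\le\tau}a^{(t)}x^{(t)}+2\ln n.\]
Averaging over $i$ according to $x$ yields Eq.~\eqref{eq:signed} with $R=4\ln n$.

\paragraph{Bandit Feedback.}
We use mirror descent with the log-barrier, which~\cite{FLLST16} used for regret with multiplicative slack. As in~\cite{LLWZ20}, we get a high-probability bound by cancelling the estimation error with a term proportional to the largest inverse probability so far. We create this term with an explicit bonus, in the spirit of~\cite{ZL22}.

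Let $\ell:=\ln(nT^2/\delta)$ and $\epsilon:=1/(16\ell)$. Define
\[\Omega:=\Big\{q\in\Delta_n:q_i\ge\frac1{nT}\text{ for all }i\Big\}\qquad\text{and}\qquad \mathcal B(u,q):=\sum_i\Big(\frac{u_i}{q_i}-1-\ln\frac{u_i}{q_i}\Big).\]
Start with $q^{(1)}$ uniform and $\rho_i^{(0)}:=n$. In step $t$, draw $i_t\sim q^{(t)}$, play $x^{(t)}=e_{i_t}$, and set
\begin{gather*}
\hat a_i^{(t)}:=\frac{a_i^{(t)}x_i^{(t)}}{q_i^{(t)}},\qquad\rho_i^{(t)}:=\max_{s\le t}\frac1{q_i^{(s)}},\qquad h^{(t)}:=\epsilon\hat a^{(t)}+\tfrac14\big(\rho^{(t)}-\rho^{(t-1)}\big),\\
q^{(t+1)}:=\operatorname*{arg\,max}_{q\in\Omega}\big\{\ip{h^{(t)}}q-\mathcal B(q,q^{(t)})\big\}.
\end{gather*}

\begin{claim}\label{claim:omd}
For all $u\in\Omega$ and $\tau\le T$,
\[\sum_{t\le\tau}\ip{h^{(t)}}u\le\epsilon\sum_{t\le\tau}\big(a^{(t)}+\tfrac12|a^{(t)}|\big)x^{(t)}+\tfrac{11}8n\ln T.\]
\end{claim}
\begin{proof}
Let $\beta_i^{(t)}:=q_i^{(t)}(\rho_i^{(t)}-\rho_i^{(t-1)})$. If $\rho_i$ increases in step $t$, then $q_i^{(t)}=1/\rho_i^{(t)}$. So in all cases $\beta_i^{(t)}=1-\rho_i^{(t-1)}/\rho_i^{(t)}$. This lies in $[0,1]$ and is at most $\ln(\rho_i^{(t)}/\rho_i^{(t-1)})$, which gives $\sum_{t,i}\beta_i^{(t)}\le n\ln T$.

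Fix $t$, and let $w_i:=q_i^{(t)}h_i^{(t)}=\epsilon a_i^{(t)}x_i^{(t)}+\beta_i^{(t)}/4$, so that $|w_i|\le\frac12$. First-order optimality of $q^{(t+1)}$ gives
\[
\ip{h^{(t)}}{u-q^{(t+1)}}\le\mathcal B(u,q^{(t)})-\mathcal B(u,q^{(t+1)})-\mathcal B(q^{(t+1)},q^{(t)}).
\]
Moreover, writing $s$ for the ratio $q_i^{(t+1)}/q_i^{(t)}$,
\[
\ip{h^{(t)}}{q^{(t+1)}}-\mathcal B(q^{(t+1)},q^{(t)})\le\sum_i\sup_{s>0}\,(w_is-s+1+\ln s)=-\sum_i\ln(1-w_i)\le\sum_i(w_i+w_i^2).
\]
The last sum is at most $(\epsilon a^{(t)}+2\epsilon^2|a^{(t)}|)x^{(t)}+\frac38\sum_i\beta_i^{(t)}$. Add the two displays and sum over $t$. The claim follows from $2\epsilon\le\frac12$, $\mathcal B\ge0$, and $\mathcal B(u,q^{(1)})=-\sum_i\ln(nu_i)\le n\ln T$.
\end{proof}

\begin{claim}\label{claim:conc}
With probability at least $1-\delta/T$, for all $i\in[n]$ and $\tau\le T$,
\[\epsilon\sum_{t\le\tau}\big(a_i^{(t)}-\tfrac12|a_i^{(t)}|\big)\le\sum_{t\le\tau}h_i^{(t)}+\frac n4.\]
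\end{claim}
\begin{proof}
Fix $i$ and $K\in\{n2^k:0\le k\le\lceil\log_2T\rceil\}$. Let $\xi_t:=a_i^{(t)}-\hat a_i^{(t)}$ if $\rho_i^{(t)}\le K$, and $\xi_t:=0$ otherwise. Condition on everything that precedes the draw of $i_t$, which includes $a^{(t)}$ and $\rho^{(t)}$. Then $\xi_t$ has mean zero, absolute value at most $K$, and second moment at most $K|a_i^{(t)}|$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process
\[\exp\Big(\sum_{t\le\tau}\Big(\frac{\xi_t}{2K}-\frac{|a_i^{(t)}|}{4K}\Big)\Big)\]
is a non-negative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. There are at most $nT$ pairs $(i,K)$, so with probability at least $1-\delta/T$ none of these processes does.

On this event, given $i$ and $\tau$, choose $K$ with $\rho_i^{(\tau)}\le K<2\rho_i^{(\tau)}$. We obtain
\[
\sum_{t\le\tau}\big(a_i^{(t)}-\tfrac12|a_i^{(t)}|\big)\le\sum_{t\le\tau}\hat a_i^{(t)}+4\ell\rho_i^{(\tau)}.
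\]
Now multiply by $\epsilon$, and use $4\ell\epsilon=\frac14$ and $\sum_{t\le\tau}h_i^{(t)}=\epsilon\sum_{t\le\tau}\hat a_i^{(t)}+\frac14(\rho_i^{(\tau)}-n)$.
\end{proof}

Given $x\in\Delta_n$, let $u:=(1-\frac1T)x+\frac1Tq^{(1)}\in\Omega$. Average Claim~\ref{claim:conc} according to $u$, apply Claim~\ref{claim:omd}, and divide by $\epsilon$. This gives Eq.~\eqref{eq:signed} for $u$, with additive term $22n\ell\ln T+4n\ell$. Since $\|u-x\|_1\le2/T$, replacing $u$ by $x$ changes the left-hand side by at most $3$. The total is at most $30n\ell\ln T=R/2$, which proves Lemma~\ref{lem:learner}.\qed

\end{document}
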